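# Self-Replicating Bandits and the Optimality of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm that pools data across participants can learn different policies in different replications of a trial, however large the trial is. Zhang, Closser, Trella and Murphy showed that both $\epsilon$-greedy and Thompson sampling behave this way, and that standard variance estimators miss the effect. We ask whether a single trial can nevertheless measure how much its replications would differ. After a balanced Gaussian stage, the Thompson sampling probability $\hat\pi$ satisfies $\operatorname{Var}(\hat\pi)=\mathbb E\min(\hat\pi,1-\hat\pi)^2$ at every effect size. Under $\epsilon$-greedy, no nonnegative variance estimator is even asymptotically unbiased. We call an algorithm *self-replicating* if its treatment probability has an unbiased variance estimate whose error bar stays inside $[0,1]$. Our main result is that, with two Gaussian arms, Thompson sampling after balanced allocation is exactly optimal among all self-replicating algorithms, at every sample size and effect size. We extend the bound to locally asymptotically normal models, and give a variance estimator for post-trial averages under misspecified contextual Thompson sampling.

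## 1. Introduction

Digital health trials often assign treatments with a bandit algorithm that learns from all participants at once. Zhang et al. [1] identified a hazard of this practice. When the early treatment effect is small, the learned policy stays random as the number of participants grows. If the effect later changes, the average outcome stays random too. In their experiments, its true variance can exceed the usual estimate more than tenfold. Their remedy is a *replicable* algorithm, one whose policy concentrates. Such an algorithm cannot respond to effects that are only a few standard errors in size.

There are two separate problems here: replications disagree, and the investigator cannot see that they do. This paper asks what it costs to fix only the second:

> *Which algorithms let one trial estimate its own variability across replications, and which of them chooses the better treatment most often?*

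The answer to the last question is Thompson sampling [2]. Our findings are as follows.

- **Thompson sampling lies on a threshold.** In the two-stage setting of [1], with a balanced first stage, its replication variance has a closed-form unbiased estimator. Shrinking the posterior variance by any fixed factor rules out every nonnegative, asymptotically unbiased estimator (Section 3).
- **No self-replicating algorithm does better.** Suppose such an algorithm is symmetric in the two arms and has seen $N$ rewards with noise variance $\sigma^2$ and treatment effect $\delta$. However it collected them, it picks the worse arm with probability at least $\Phi(-|\delta|\sqrt{N/8}/\sigma)$. Thompson sampling after balanced allocation attains this for every $\delta$ (Section 5).
- **Variance estimation survives misspecification.** In two-stage trials it extends to contexts, carryover and arbitrary bounded outcomes (Section 6).

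These variance estimators are unbiased, exactly or asymptotically. They are not consistent, since none can be, and they do not by themselves give confidence intervals.

### 1.1 Relationship to existing literature

Non-concentration of Thompson sampling probabilities is studied in [3, 4]. Much subsequent work secures inference by making the policy stable [1, 5, 6, 7]. Praharaj et al. [8] use simulation for inference on an algorithm's average reward. The closest lower bound is due to Chen and Lu [9], who determine the trade-off between regret and allocation variability up to logarithmic factors. We allow variability of constant order and require that it be estimable. The resulting frontier is exact in finite samples.

Qu, Namkoong and Zeevi [10] express Thompson sampling as a regularized Bayesian optimization, and Sellke and Valiant [11] show that it is 2-competitive for mistakes. Our characterization involves no prior.

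Several ingredients are borrowed. The independence of $Z+\xi$ and $Z-\xi$ underlies Gaussian data splitting and fission [12, 13]. A U-statistic has an unbiased variance estimator when its kernel uses at most half the sample [14]. Analytic obstructions to unbiased estimation in normal models go back to Kolmogorov [15]; see also [16]. Submodels in which adaptive allocation does not change the information appear in [17].

Optimality of data splitting has been studied within classes of subsampling procedures [18]. Our lower bound covers arbitrary procedures, including some that no half-sample rule can reproduce. To our knowledge, this bound and the resulting characterization of Thompson sampling are new.

## 2. Problem Setting

### 2.1 Observed data and bandit algorithm

As in [1], there are $n$ individuals and $T$ decision times. Potential outcomes are i.i.d. across individuals, with law $P\in\mathcal P$. At time $t$, individual $i$ has context $X_{i,t}$, receives action $A_{i,t}\in\{0,1\}$ and yields reward $R_{i,t}$.

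The algorithm uses all earlier data and its own random numbers to form $\hat\pi_t(x)$, the probability of treating an individual with context $x$. We omit $x$ when there are no contexts. Unless stated otherwise, assignments may be dependent across individuals. A stage is *balanced* if a random half of the individuals receive each action. The *record* $\mathcal H$ consists of all observed data and the algorithm's random numbers.

### 2.2 Gaussian environments

Our exact results use the nonstationary environment of [1, Section 3.1], written as
$$
R_{i,t}=\mu_t+(A_{i,t}-\tfrac12)\Delta_t+\sigma\varepsilon_{i,t},\qquad \varepsilon_{i,t}\overset{\text{i.i.d.}}{\sim}N(0,1). \tag{1}
$$
Here $\sigma$ is known, and $\mathcal G$ denotes the class in which all $\mu_t$ and $\Delta_t$ range freely over $\mathbb R$. We write $\Phi$ and $\gamma$ for the standard normal distribution function and density.

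### 2.3 Post-trial analyses

A basic post-trial estimator is the average reward $\hat\theta=(nT)^{-1}\sum_{i,t}R_{i,t}$. Unconditional expectations and variances are taken across replications of the entire trial. A variance estimator may use only one record.

## 3. Two Examples of Estimating the Replication Variance

Take $T=2$ in (1), with a balanced first stage. The standardized difference between the first-stage arm means is
$$
Z\sim N(h,1),\qquad h=\Delta_1\sqrt n/(2\sigma).
$$
Second-stage actions are independent Bernoulli draws with probability $\hat\pi=\rho(Z)$, for an allocation function $\rho:\mathbb R\to[0,1]$.

### 3.1 Thompson sampling

With flat priors on the arm means, Thompson sampling uses $\rho=\Phi$. Let $S_2^2$ be the sample variance of the second-stage rewards, with divisor $n-1$, and put
$$
D_i=\frac{R_{i,2}(A_{i,2}-\hat\pi)}{\hat\pi(1-\hat\pi)}.
$$

**Proposition 3.1 (Unbiased replication variance).** *Let $\hat\pi=\Phi(Z)$ and $\hat s=\min(\hat\pi,1-\hat\pi)$. For every $P\in\mathcal G$,*
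$$
\mathbb E\hat\pi=\Phi(h/\sqrt2),\qquad \operatorname{Var}(\hat\pi)=\mathbb E\hat s^2. \tag{2}
$$
*Moreover, an unbiased estimator of $\operatorname{Var}(\hat\theta)$ is*
$$
\frac14\left\{\frac{\sigma^2}{n}+\frac{S_2^2}{n}+\frac{\hat s^2}{n(n-1)}\sum_{i\ne j}D_iD_j\right\}. \tag{3}
$$

The intuition is that Thompson sampling acts greedily on a posterior draw $Z+\xi$. Across replications, the mirror-image draw $Z-\xi$ is independent of it and has the same law. One trial can therefore produce a decision distributed exactly as if it came from a second trial.

The last term in (3) is the one that the standard estimator omits. At the values $\sigma=1$, $\Delta_1=0$, $\Delta_2=-0.25$ used in [1], it contributes $1/768$ on average. For $n=5000$, this is about thirteen times the other two terms together.

Consistent variance estimation is impossible here. The limiting variance depends on $h$, while the laws of the record at different $h$ are mutually contiguous.

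### 3.2 Greedier algorithms

**Proposition 3.2 (No unbiased replication variance).** *Fix $\mu_1,\mu_2$ and $\Delta_2\ne0$, and let $\Delta_1=2\sigma h/\sqrt n$. Suppose $\rho$ is one of the following:*

1. *$\epsilon$-greedy, $\rho(z)=\epsilon+(1-2\epsilon)\mathbf 1\{z>0\}$ with $0\le\epsilon<1/2$;*
2. *Boltzmann sampling on the standardized effect, $\rho(z)=(1+e^{-sz})^{-1}$ with $s>0$;*
3. *Thompson sampling with a shrunken posterior, $\rho(z)=\Phi(z/\tau)$ with $0<\tau<1$.*

*Then no statistics $V_n$ satisfy both $\sup_n\mathbb E_h|V_n|<\infty$ and $\mathbb E_hV_n-\operatorname{Var}_h(\hat\theta)\to0$ for every $h\in\mathbb R$.*

For integrable nonnegative estimators, the first condition follows from the second. Thus no bootstrap, jackknife or sandwich estimator that is nonnegative can remove the bias. Both propositions are proved in Appendix A.

## 4. Self-Replicating Bandits

### 4.1 Definition

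**Definition 1 (Self-replicating bandit algorithm).** An algorithm is *self-replicating* over $\mathcal P$ at time $t$ and context $x$ if there is a statistic $\hat s$ of the record such that, with $\hat\pi=\hat\pi_t(x)$,

- (i) $\mathbb E_P\hat s^2=\operatorname{Var}_P(\hat\pi)$ for every $P\in\mathcal P$;
- (ii) $0\le\hat s\le\min(\hat\pi,1-\hat\pi)$.

It is *asymptotically self-replicating* if (ii) holds and $\sup_P|\mathbb E_P\hat s^2-\operatorname{Var}_P(\hat\pi)|\to0$.

Condition (ii) says that the error bar $\hat\pi\pm\hat s$ contains only possible probabilities. If an algorithm is confined to $[\epsilon,1-\epsilon]$, the definition and our lower bounds can also be applied to $(\hat\pi-\epsilon)/(1-2\epsilon)$.

Some restriction on the variance estimate is needed. Every trigonometric polynomial in $Z$ has a signed, possibly enormous, unbiased variance estimator, and such polynomials approximate the greedy rule. The next lemma explains our choice of restriction.

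**Lemma 4.1 (Internal replication).** *An algorithm is self-replicating at $(t,x)$ if and only if one can generate binary decisions $B,B'$ from the record and fresh random numbers such that:*

- *given $\mathcal H$, both have mean $\hat\pi$ and their covariance is nonpositive;*
- *unconditionally, they are independent under every $P\in\mathcal P$.*

Thus $(B,B')$ has exactly the joint law of the decisions made at $(t,x)$ in two independent trials.

### 4.2 Relationship to replicability and to sample splitting

Every replicable algorithm in the sense of [1, Definition 3] is asymptotically self-replicating, with $\hat s=0$.

Sample splitting gives further examples. Run any algorithm separately on two cohorts of equal size, obtaining probabilities $p_1$ and $p_2$. Their average satisfies Definition 1 with $\hat s=|p_1-p_2|/2$.

However, independent decisions need not come from half samples. Let $Z\sim N(h,1)$ and $\omega^2=\log2$. Given $Z$, let the outcomes $(B,B')=(1,1)$ and $(0,0)$ have respective probabilities
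$$
\left(\frac{\cos\omega Z}{\sqrt3}+\frac1{\sqrt8}\right)^2
\quad\text{and}\quad
\left(\frac{\cos\omega Z}{\sqrt3}-\frac1{\sqrt8}\right)^2,
$$
and divide the rest equally between the mixed outcomes. Using $\mathbb E\cos uZ=e^{-u^2/2}\cos uh$, one finds that $B,B'$ are i.i.d. with mean $\frac12+\cos(\omega h)/\sqrt{12}$.

A half sample amounts to an observation $Y\sim N(h,2)$. By completeness, a rule based on $Y$ with this mean would have to be $\frac12+\cos(\omega Y)/\sqrt3$, which leaves $[0,1]$. So the optimality result below does not follow from applying the Neyman–Pearson lemma to half the data.

### 4.3 A pooled algorithm that is self-replicating at every time

Let $0<\epsilon<1/2$, with $\epsilon n$ an integer, and set $\hat\pi_1=1/2$. At time $t$, treat $N_t$ randomly chosen individuals, where $N_t$ is $n\hat\pi_t$ rounded up or down at random so as to preserve its mean. Let $\hat\Delta_t$ be the difference of arm means at that time, and define
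$$
v_t=\frac{\sigma^2n}{N_t(n-N_t)},\qquad \bar v=\frac{\sigma^2}{n\epsilon(1-\epsilon)},
$$
$$
\hat\pi_{t+1}=\epsilon+(1-2\epsilon)\,\hat p_{t+1},\qquad
\hat p_{t+1}=\Phi\left(\frac{\sum_{s\le t}\hat\Delta_s}{\sqrt{\sum_{s\le t}(2\bar v-v_s)}}\right). \tag{4}
$$
This is a clipped variant of Thompson sampling with bounded variance inflation.

**Proposition 4.2 (Any number of decision times).** *Algorithm (4) is self-replicating over $\mathcal G$ at every time, and*
$$
\mathbb E\hat p_{t+1}=\Phi\Big(\sum_{s\le t}\Delta_s\Big/\sqrt{2t\bar v}\Big).
$$

The proof, in Appendix A, also shows that $\rho(z)=\Phi(z/\tau)$ is self-replicating for $\tau\ge1$. Hence the threshold $\tau=1$ in Proposition 3.2 is sharp.

## 5. The Best Self-Replicating Bandit

### 5.1 Finite-sample optimality

Fix $t\ge2$ and the midpoints $\mu_s$ in (1). Suppose $\Delta_1=\dots=\Delta_{t-1}=\delta$, and put $N=n(t-1)$. The *error probability* at time $t$ is
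$$
e_t(\delta)=\begin{cases}1-\mathbb E\hat\pi_t,&\delta>0,\\ \mathbb E\hat\pi_t,&\delta<0.\end{cases}
$$
If the effect persists at time $t$, the regret per individual at that time is $|\delta|e_t(\delta)$. Define
$$
Z=\frac1{\sigma\sqrt N}\sum_{s<t}\sum_{i=1}^n(2A_{i,s}-1)(R_{i,s}-\mu_s). \tag{5}
$$
When the earlier stages are balanced, the $\mu_s$ cancel and $Z$ is the standardized difference of arm means.

**Theorem 5.1 (Optimality of Thompson sampling).** *Let an algorithm be self-replicating over $\mathcal G$ at time $t$. Its earlier allocations may be arbitrarily adaptive. Then for every $\delta>0$,*
$$
\sqrt{\frac{e_t(\delta)^2+e_t(-\delta)^2}{2}}\ \ge\ \Phi\left(-\frac{\delta}{\sigma}\sqrt{\frac N8}\right). \tag{6}
$$
*Equality holds for some $\delta>0$ if and only if $\mathbb E[\hat\pi_t\mid Z]=\Phi(Z)$, and then it holds for all $\delta>0$. Balanced stages followed by flat-prior Thompson sampling are self-replicating at time $t$ and attain equality.*

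The theorem has several consequences.

- If the algorithm treats the arm labels symmetrically, then $e_t(\delta)=e_t(-\delta)$. Thompson sampling after balanced stages is therefore *uniformly* best among such algorithms. Without symmetry, it is minimax over the sign of the effect at each effect size.
- By Jensen's inequality, $\hat\pi_t=\Phi(Z)$ is the unique optimal rule with the smallest replication variance.
- The best symmetric rule without the constraint has error $\Phi(-|\delta|\sqrt{N/4}/\sigma)$. So self-replication costs exactly half the sample.
- If the midpoints are known, Thompson sampling uses $\Phi(Z)$ with $Z$ from (5), whatever the past allocations. It then attains (6) at all times simultaneously, and minimizes cumulative regret at every $\delta$ among symmetric algorithms that are self-replicating at all times.
- If the midpoints are unknown, the rescaled probabilities $\hat p_t$ in (4) attain the right side of (6) at all times with $N$ replaced by $4\epsilon(1-\epsilon)N$.

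The following table compares the options in the setting of Section 3.

| Rule | Error probability | Error at $h=2$ | $\operatorname{Var}(\hat\pi)$ at $h=0$ | Self-replicating |
|---|---|---|---|---|
| Greedy | $\Phi(-\lvert h\rvert)$ | 0.023 | $1/4$ | No |
| Two greedy cohorts | $\Phi(-\lvert h\rvert/\sqrt2)$ | 0.079 | $1/8$ | Yes |
| Thompson sampling | $\Phi(-\lvert h\rvert/\sqrt2)$ | 0.079 | $1/12$ | Yes |
| Symmetric and replicable, as $n\to\infty$ | $1/2$ | 0.5 | $0$ | Asymptotically |

The proof is in Appendix B. Self-replication makes the mean squared error probability, up to a Gaussian factor, the Laplace transform of a nonnegative function. The fact that the two action probabilities sum to one bounds the real part of its square root on the imaginary axis. A reflection argument carries that bound to the real axis without loss.

### 5.2 Asymptotic optimality

The bound also holds for non-Gaussian rewards, contextual algorithms and asymptotically unbiased error bars. Fix $t$ and $x$.

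**Assumption 1 (Local asymptotic normality).** There are environments $P_{n,h}$, lying in $\mathcal P$ for each $h\in\mathbb R$ and all large $n$, under which the laws $Q_{n,h}$ of the record satisfy
$$
\log\frac{dQ_{n,h}}{dQ_{n,0}}=hZ_n-\frac{h^2}2+o_p(1),\qquad Z_n\Rightarrow N(0,1)\quad\text{under }Q_{n,0}.
$$

We regard action 1 as correct at $x$ when $h>0$, and action 0 when $h<0$. Let $e^{(n)}(h)$ be the corresponding error probability. Examples are local changes to the first-stage effect in a Bernoulli or Gaussian linear model, with later reward distributions held fixed.

**Theorem 5.2 (Asymptotic optimality).** *Under Assumption 1, every asymptotically self-replicating algorithm satisfies, for each $h>0$,*
$$
\liminf_{n\to\infty}\sqrt{\frac{e^{(n)}(h)^2+e^{(n)}(-h)^2}{2}}\ge\Phi(-h/\sqrt2).
$$
*Conversely, let $\hat\pi_t(x)=\Phi(T_n)$. Suppose that along any sequence in $\mathcal P$, every subsequence has a further subsequence on which $T_n$ converges in law to a unit-variance normal, or in probability to $\pm\infty$. Then the algorithm is asymptotically self-replicating. It attains the bound if $T_n=Z_n+o_p(1)$ under $Q_{n,0}$.*

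The converse describes Thompson sampling from the normal approximation to an efficient estimator of the effect at $x$.

## 6. Statistical Analyses under Misspecification

We now return to general potential outcomes, with $T=2$. The reward model may be wrong, and the first action may affect the second context and outcome. Let $\hat\theta=n^{-1}\sum_i f_i$, where $f_i\in[0,1]$ is a fixed function of individual $i$'s observed history.

First-stage actions are drawn independently from a fixed policy. From these data the algorithm computes an effect estimate $\hat\beta\in\mathbb R^d$ and a posterior covariance $\hat\Omega/n$. With nonzero features $\phi(x)$ and $0<\epsilon<1/2$, second-stage actions are drawn independently with probability
$$
\hat\pi(x)=\epsilon+(1-2\epsilon)\,\Phi\left(\frac{\sqrt n\,\phi(x)^\top\hat\beta}{\sqrt{\phi(x)^\top\hat\Omega\,\phi(x)}}\right).
$$
We require the posterior to be at least as wide as the sampling distribution of $\hat\beta$, whose covariance is estimated by $\hat\Sigma/n$.

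**Assumption 2 (Posterior width).** Always $\hat\Omega\succeq\hat\Sigma\succeq0$ and $\hat\Omega\succ0$. Along any sequence $P_n\in\mathcal P$, every subsequence has a further subsequence on which $\sqrt n(\hat\beta-\beta(P_n))\Rightarrow N(0,\Sigma)$ and $(\hat\Sigma,\hat\Omega)\to(\Sigma,\Omega)$ in probability. Here $\beta(P_n)$, $\Omega$ and $\Sigma\succ0$ are nonrandom.

For example, consider least squares with bounded features and rewards, where the design and sandwich matrices have eigenvalues bounded away from zero. The assumption then follows from the Lindeberg theorem, with $\hat\Sigma$ the sandwich estimator and $\hat\Omega=\hat\Sigma+I/n$.

For $b\in\mathbb R^d$, let $\pi_b(x)=\epsilon+(1-2\epsilon)\mathbf 1\{\phi(x)^\top b>0\}$. Estimate the value of this policy by
$$
\hat F(b)=\frac1n\sum_{i=1}^nf_i\left\{A_{i,2}\frac{\pi_b(X_{i,2})}{\hat\pi(X_{i,2})}+(1-A_{i,2})\frac{1-\pi_b(X_{i,2})}{1-\hat\pi(X_{i,2})}\right\}.
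$$
Given the record, let $(\xi,\xi')$ be centered Gaussian with marginal covariances $\hat\Omega$ and cross-covariance $-\hat\Sigma$. This law exists because $\hat\Omega\succeq\hat\Sigma\succeq0$. With $\hat b=\sqrt n\hat\beta$, define
$$
\hat V=-\operatorname{Cov}\big(\hat F(\hat b+\xi),\,\hat F(\hat b+\xi')\mid\mathcal H\big).
$$

**Theorem 6.1 (Replication variance of post-trial averages).** *Under Assumption 2,*
$$
\sup_{P\in\mathcal P}\big|\mathbb E_P\hat V-\operatorname{Var}_P(\hat\theta)\big|\to0.
$$

The theorem concerns the part of the variance that does not vanish with $n$. It makes no claim about terms of order $1/n$, and $\hat V$ can be negative. See Appendix C for the proof.

## 7. Discussion and Open Questions

Thompson sampling and $\epsilon$-greedy both fail to be replicable, but in the two-stage setting only Thompson sampling admits an unbiased error bar for that failure. Among algorithms with such an error bar, it chooses the better arm most often. Three questions remain.

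**Cumulative regret.** With unknown midpoints, equality in (6) was obtained from balanced earlier stages. We have not shown that ordinary Thompson sampling remains self-replicating after its first update. What is the least cumulative regret of an algorithm that is self-replicating at every time?

**More arms.** The reflection argument is one-dimensional. Is Thompson sampling still optimal with three or more arms?

**Conservative error bars.** How far does the frontier move if (i) is relaxed to $\mathbb E\hat s^2\ge\operatorname{Var}(\hat\pi)$?

## References

1. K. W. Zhang, N. Closser, A. L. Trella and S. A. Murphy. Replicable bandits for digital health interventions. *Statistical Science* 40(4). arXiv:2407.15377.
2. W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
3. K. W. Zhang, L. Janson and S. A. Murphy. Inference for batched bandits. *NeurIPS*, 2020.
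4. A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*, 2021.
5. K. W. Zhang, L. Janson and S. A. Murphy. Statistical inference after adaptive sampling for longitudinal data. arXiv:2202.07098.
6. Y. Guo and Z. Xu. Statistical inference for misspecified contextual bandits. arXiv:2509.06287.
7. S. Yan and H. Zhong. Optimism stabilizes Thompson sampling for adaptive inference. arXiv:2602.06014.
8. S. Praharaj, C.-Y. Chang, K. Khamaru and K. W. Zhang. Bandit simulation for average reward inference. arXiv:2606.00913.
9. Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472.
10. Y. Qu, H. Namkoong and A. Zeevi. A broader view of Thompson sampling. arXiv:2510.07208.
11. M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
12. D. García Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.
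13. J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.
14. Q. Wang and B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statistica Sinica*, 2014.
15. A. N. Kolmogorov. Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1950.
16. K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
17. T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.
18. R. Dale, J. Rodu, M. E. Currie and M. Baiocchi. Data reuse and the long shadow of error. arXiv:2604.07580.
19. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
20. R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.*, 1962.

## Appendix A. Proofs for Sections 3 and 4

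### A.1 Proof of Proposition 3.1

Let $\xi\sim N(0,1)$ be independent of $Z$. Then $Z+\xi$ and $Z-\xi$ are independent $N(h,2)$ variables. Given $Z$, each is positive with probability $\hat\pi$, and both are positive with probability $(2\hat\pi-1)_+$. Hence
$$
\mathbb E\hat\pi=\Phi(h/\sqrt2),\qquad(\mathbb E\hat\pi)^2=\mathbb E(2\hat\pi-1)_+.
$$
The identity $p^2-(2p-1)_+=\min(p,1-p)^2$ gives (2).

The first-stage average reward is independent of $Z$ and of the second stage. Given $Z$, the second-stage rewards are i.i.d. with mean $\mu_2+(\hat\pi-\frac12)\Delta_2$. So for any $\rho$,
$$
4\operatorname{Var}(\hat\theta)=\frac{\sigma^2}n+\frac{\mathbb ES_2^2}n+\Delta_2^2\operatorname{Var}(\hat\pi). \tag{7}
$$
Given $Z$, the $D_i$ are i.i.d. with mean $\Delta_2$. Also $\hat s|D_i|\le2|R_{i,2}|$, so the products in (3) are integrable. Thus $\mathbb E[\hat s^2D_iD_j]=\Delta_2^2\operatorname{Var}(\hat\pi)$ for $i\ne j$. ∎

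### A.2 Proof of Proposition 3.2

Suppose such $V_n$ exist. The likelihood ratio of the record at $h$, relative to $0$, is $e^{hZ-h^2/2}$. For $z\in\mathbb C$, set
$$
F_n(z)=e^{-z^2/2}\mathbb E_0[V_ne^{zZ}],\qquad m_k(z)=e^{-z^2/2}\mathbb E_0[\rho(Z)^ke^{zZ}].
$$
When $|\operatorname{Re}z|\le K$, we have $|e^{zZ}|\le e^{KZ}+e^{-KZ}$. The moment condition therefore makes the $F_n$ entire and locally bounded, uniformly in $n$. By (7), they converge on $\mathbb R$ to $\Delta_2^2(m_2-m_1^2)/4$. By Vitali's theorem, they converge to this function on $\mathbb C$.

For real $y$, we have $|F_n(iy)|\le Ce^{y^2/2}$ and $|m_2(iy)|\le e^{y^2/2}$. It follows that
$$
|m_1(iy)|\le C'e^{y^2/4}. \tag{8}
$$
The Fourier transform of $\rho\gamma$ is $e^{-y^2/2}m_1(iy)=O(e^{-y^2/4})$. By Fourier inversion, $\rho$ agrees almost everywhere with an entire function. This excludes case 1, which has a jump, and case 2, which has complex poles.

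In case 3, $m_1(z)=\Phi(z/\sqrt{1+\tau^2})$. Since $|\Phi(iu)|\ge(2\pi)^{-1/2}\int_0^ue^{v^2/2}dv$ for $u>0$,
$$
\liminf_{y\to\infty}\frac{\log|m_1(iy)|}{y^2}\ge\frac1{2(1+\tau^2)}>\frac14.
$$
This contradicts (8). ∎

### A.3 Proof of Lemma 4.1

Given $\hat s$, assign conditional probabilities $\hat\pi^2-\hat s^2$ to $(1,1)$ and $(1-\hat\pi)^2-\hat s^2$ to $(0,0)$. Assign $\hat\pi(1-\hat\pi)+\hat s^2$ to each mixed outcome. By (ii) this is a probability distribution, with means $\hat\pi$ and covariance $-\hat s^2$. The law of total covariance gives
$$
\operatorname{Cov}(B,B')=\operatorname{Var}(\hat\pi)-\mathbb E\hat s^2.
$$
This vanishes by (i), and uncorrelated binary variables are independent.

Conversely, given $(B,B')$, put $\hat s^2=-\operatorname{Cov}(B,B'\mid\mathcal H)$. The same display gives (i). Nonnegativity of the conditional probabilities of $(1,1)$ and $(0,0)$ gives (ii). ∎

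### A.4 Proof of Proposition 4.2

Since $\epsilon n\le N_s\le(1-\epsilon)n$, we have $v_s\le\bar v$. Take i.i.d. standard normals $\eta_s,\eta_s'$, independent of the record, and set
$$
Y_s^\pm=\hat\Delta_s+\sqrt{\bar v-v_s}\,\eta_s\pm\sqrt{\bar v}\,\eta_s'.
$$
Condition on all variables before time $s$ and on the assignments at time $s$. Then $\hat\Delta_s\sim N(\Delta_s,v_s)$, so $Y_s^+$ and $Y_s^-$ are independent $N(\Delta_s,2\bar v)$ variables. This law does not depend on the conditioning. Hence $B^\pm=\mathbf 1\{\sum_{s\le t}Y_s^\pm>0\}$ are independent, each with the stated mean.

Given the record, the two sums are jointly Gaussian. Each has mean $\sum\hat\Delta_s$ and variance $\sum(2\bar v-v_s)$, and their covariance is $-\sum v_s<0$. So $B^\pm$ have conditional mean $\hat p_{t+1}$. Their conditional covariance is nonpositive, because bivariate normal orthant probabilities increase with the correlation. Lemma 4.1 gives an error bar for $\hat p_{t+1}$. Multiplying it by $1-2\epsilon$ gives one for $\hat\pi_{t+1}$.

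For $\rho(z)=\Phi(z/\tau)$ with $\tau\ge1$, use the same construction with a single stage, replacing $(\hat\Delta_1,v_1,\bar v)$ by $(Z,1,(1+\tau^2)/2)$. ∎

## Appendix B. Proofs for Section 5

### B.1 Helpful lemmas

For $w\in\mathbb C$, let
$$
r(w)=\sqrt{(|w|+\operatorname{Re}w)/2}
$$
be the real part of the principal square root. It vanishes exactly on $(-\infty,0]$. It also satisfies
$$
r(w^2)=|\operatorname{Re}w|,\qquad r(w+u)\ge r(w)\quad\text{for real }u\ge0, \tag{9}
$$
where the inequality holds because $|w+u|+u\ge|w|$.

**Lemma B.1 (Reflection inequality).** *Let $\nu\ge0$ be a function on $\mathbb R$ for which $L(z)=\int e^{zs}\nu(s)\,ds$ converges absolutely for all $z\in\mathbb C$. Suppose $r(L(iy))>0$ for every real $y$. Then for every $h>0$,*
$$
\sqrt{L(h)}\ge\int_{\mathbb R}r(L(iy))\,\frac{h\,dy}{\pi(h^2+y^2)}.
$$
*Equality requires $\nu=0$ almost everywhere on $(0,\infty)$.*

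*Proof.* Fix $\eta>0$. For $\operatorname{Re}z\ge0$, define
$$
K(z)=\eta+\int_{-\infty}^0e^{zs}\nu(s)\,ds+\int_0^\infty(2-e^{-zs})\nu(s)\,ds.
$$
This function is continuous on the closed half-plane and holomorphic inside it. By the Riemann–Lebesgue lemma for Laplace transforms, it tends to $\eta+2\int_0^\infty\nu>0$ as $|z|\to\infty$ in the closed half-plane. After a Möbius change of variable, it is therefore continuous on a closed disc and holomorphic in its interior.

On the imaginary axis,
$$
K(iy)=L(iy)+\eta+2\int_0^\infty(1-\cos ys)\nu(s)\,ds.
$$
By (9), $r(K(iy))\ge r(L(iy))>0$. So the closed boundary curve of $K$ avoids $(-\infty,0]$. This ray is connected and unbounded, so the curve has winding number zero about each of its points. By the argument principle, $K$ avoids the ray throughout the half-plane.

Consequently $r(K)=\operatorname{Re}\sqrt K$ is bounded, harmonic and continuous up to the boundary. Since $K(h)>0$, the Poisson formula gives
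$$
\sqrt{K(h)}=\int r(K(iy))\frac{h\,dy}{\pi(h^2+y^2)}\ge\int r(L(iy))\frac{h\,dy}{\pi(h^2+y^2)}.
$$
On the real axis,
$$
K(h)=L(h)+\eta-2\int_0^\infty(\cosh hs-1)\nu(s)\,ds.
$$
The last integral is nonnegative, and it vanishes only if $\nu=0$ almost everywhere on $(0,\infty)$. Letting $\eta\downarrow0$ proves both claims. ∎

**Lemma B.2 (Two independent decisions from one observation).** *Let $Z\sim N(0,1)$ under $\mathbb P_0$, and let $d\mathbb P_h=e^{hZ-h^2/2}d\mathbb P_0$. Suppose $B,B'$ are i.i.d. Bernoulli$(m(h))$ under $\mathbb P_h$ for every $h\in\mathbb R$. Then for every $h>0$,*
$$
\frac{(1-m(h))^2+m(-h)^2}{2}\ge\Phi(-h/\sqrt2)^2.
$$
*Equality at one $h>0$ implies $\mathbb E_0[B\mid Z]=\Phi(Z)$, which in turn implies equality at every $h>0$.*

*Proof.* **Part 1: A Laplace transform.** Extend $m$ to the entire function $m(z)=e^{-z^2/2}\mathbb E_0[Be^{zZ}]$, and set
$$
a(z)=e^{z^2/4}(1-m(z)),\qquad b(z)=e^{z^2/4}m(-z).
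$$
Both are real on $\mathbb R$, and
$$
a(z)+b(-z)=e^{z^2/4}. \tag{10}
$$
Define
$$
\nu_0(s)=\mathbb P_0(B=B'=0\mid Z=s)\gamma(s),\qquad \nu_1(s)=\mathbb P_0(B=B'=1\mid Z=-s)\gamma(s).
$$
Independence under every $\mathbb P_h$ gives
$$
a(z)^2=\int e^{zs}\nu_0(s)\,ds,\qquad b(z)^2=\int e^{zs}\nu_1(s)\,ds \tag{11}
$$
for real $z$, and hence for all complex $z$. Thus $L=(a^2+b^2)/2$ is the Laplace transform of $\nu=(\nu_0+\nu_1)/2\ge0$.

**Part 2: The imaginary axis.** By (10), $a(iy)+\overline{b(iy)}=e^{-y^2/4}$. Put $c=(a+b)/2$ and $d=(a-b)/2$. Then $d(iy)$ is real and $\operatorname{Re}c(iy)=\frac12e^{-y^2/4}$. Since $L=c^2+d^2$, (9) yields
$$
r(L(iy))\ge r(c(iy)^2)=\tfrac12e^{-y^2/4}>0.
$$

**Part 3: The real axis.** Let $Y\sim N(0,\frac12)$, whose characteristic function is $e^{-y^2/4}$. The Poisson kernel in Lemma B.1 has Fourier transform $u\mapsto e^{-h|u|}$. The lemma and Fubini's theorem therefore give
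$$
\sqrt{L(h)}\ge\tfrac12\mathbb Ee^{-h|Y|}=\int_0^\infty\frac{e^{-hu-u^2}}{\sqrt\pi}\,du=e^{h^2/4}\Phi(-h/\sqrt2).
$$
Dividing by $e^{h^2/4}$ and squaring proves the inequality.

**Part 4: Equality.** Equality at one $h>0$ forces $\nu_0=\nu_1=0$ almost everywhere on $(0,\infty)$. By (11), $a$ and $b$ then tend to zero at infinity in the closed right half-plane. So does
$$
a_*(z)=\int_0^\infty\frac{e^{-zu-u^2}}{\sqrt\pi}\,du=e^{z^2/4}\Phi(-z/\sqrt2),
$$
which satisfies $a_*(z)+a_*(-z)=e^{z^2/4}$. Subtracting this identity from (10) gives
$$
a(z)-a_*(z)=a_*(-z)-b(-z).
$$
This entire function tends to zero at infinity in both half-planes, so it vanishes by Liouville's theorem. Hence $m(h)=\Phi(h/\sqrt2)=\mathbb E_h\Phi(Z)$ for all $h$. Completeness of the normal family gives $\mathbb E_0[B\mid Z]=\Phi(Z)$. The final implication follows from (2). ∎

### B.2 Main proof of Theorem 5.1

Hold all midpoints and $\Delta_t,\dots,\Delta_T$ fixed, and vary $\delta$. The algorithm's assignment probabilities cancel from the likelihood ratio of the record. Because $(A_{i,s}-\frac12)^2=\frac14$ for either action, the log likelihood ratio relative to $\delta=0$ is
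$$
\sum_{s<t}\sum_{i=1}^n\left\{\frac{\delta(A_{i,s}-\frac12)(R_{i,s}-\mu_s)}{\sigma^2}-\frac{\delta^2}{8\sigma^2}\right\}=hZ-\frac{h^2}2,\qquad h=\frac{\delta\sqrt N}{2\sigma}.
$$
Since $\mathbb E_0e^{hZ-h^2/2}=1$ for every $h$, $Z$ is standard normal at $\delta=0$.

Generate $B,B'$ by Lemma 4.1 and apply Lemma B.2. Here $m(h)=\mathbb E_h\hat\pi_t$, and $\mathbb E[B\mid Z]=\mathbb E[\hat\pi_t\mid Z]$ does not depend on $h$. This gives (6) and the equality condition.

After balanced stages, flat-prior Thompson sampling uses $\Phi(Z)$, and $Z$ is a unit-variance normal under every $P\in\mathcal G$. By (2), it is self-replicating and attains equality. ∎

### B.3 Proof of Theorem 5.2

Fix $h>0$ and take a subsequence attaining the lower limit. By tightness, pass to a further subsequence on which
$$
(Z_n,\hat\pi_t(x),\hat s)\Rightarrow(Z,U,S)\quad\text{under }Q_{n,0}.
$$
Le Cam's third lemma [19, Theorem 6.6] shows that, for every $u\in\mathbb R$, the limit law under $Q_{n,u}$ is this law tilted by $e^{uZ-u^2/2}$.

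The last two coordinates are bounded, so their moments converge. Thus $\mathbb E_uS^2=\operatorname{Var}_u(U)$ for all $u$. The closed condition $0\le S\le\min(U,1-U)$ also passes to the limit. Lemmas 4.1 and B.2, applied to $(Z,U,S)$, give the bound.

For the converse, take $\hat s=\min(\hat\pi,1-\hat\pi)$. Along a subsequence with a normal limit, (2) gives $\mathbb E\hat s^2-\operatorname{Var}(\hat\pi)\to0$. Along one with an infinite limit, both terms tend to zero. This proves uniform convergence over $\mathcal P$. Finally, if $T_n=Z_n+o_p(1)$, then $T_n\Rightarrow N(h,1)$ under $Q_{n,h}$, so $e^{(n)}(h)\to\Phi(-|h|/\sqrt2)$. ∎

## Appendix C. Proof of Theorem 6.1

**Part 1: Replacing estimated values by true values.** Let $f_i(a)$ be the value of $f_i$ when the second action is set to $a$, and put $\tau_i=f_i(1)-f_i(0)$. Let $W_i$ collect individual $i$'s first-stage data, $X_{i,2}$, $f_i(0)$ and $f_i(1)$. The $W_i$ are i.i.d. Define
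$$
F_n(b)=\frac1n\sum_{i=1}^n\{f_i(0)+\tau_i\pi_b(X_{i,2})\},\qquad F(b)=\mathbb EF_n(b).
$$
As $b$ varies, the indicators $\mathbf 1\{\phi(X_{i,2})^\top b>0\}$ form at most $(n+1)^d$ patterns. Symmetrization and Hoeffding's inequality give
$$
\mathbb E\sup_b|F_n(b)-F(b)|=O\big(\sqrt{d\log n/n}\big).
$$
Given $W_1,\dots,W_n$, the statistic $\hat F(b)$ is an average of independent variables in $[0,1/\epsilon]$, and its mean is $F_n(b)$. A union bound over the same patterns gives the same rate for $\mathbb E\sup_b|\hat F(b)-F_n(b)|$. The constants depend only on $\epsilon$.

Write $\mathbb E^*$ and $\operatorname{Cov}^*$ for moments over $(\xi,\xi')$ alone. Since $\hat\pi(x)=\mathbb E^*\pi_{\hat b+\xi}(x)$, the conditional mean of $\hat\theta$ given the $W_i$ is $\mathbb E^*F_n(\hat b+\xi)$. Its conditional variance is at most $1/n$. All these variables are bounded, so uniformly in $P$,
$$
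\begin{aligned}
\operatorname{Var}(\hat\theta)-\mathbb E\hat V
&=\operatorname{Var}\big(\mathbb E^*F(\hat b+\xi)\big)+\mathbb E\operatorname{Cov}^*\big(F(\hat b+\xi),F(\hat b+\xi')\big)+o(1)\\
&=\operatorname{Cov}\big(F(\hat b+\xi),F(\hat b+\xi')\big)+o(1).
\end{aligned}\tag{12}
$$

**Part 2: The two draws are asymptotically independent.** Apart from a constant, $F$ is an average of half-space indicators with weights in $[-1,1]$. The absolute value of the last covariance in (12) is therefore at most
$$
\sup_{u,u'}\Big|\operatorname{Cov}\big(\mathbf 1\{u^\top(\hat b+\xi)>0\},\,\mathbf 1\{u'^\top(\hat b+\xi')>0\}\big)\Big|. \tag{13}
$$
Take any sequence $P_n$ and a subsequence as in Assumption 2. After centering at $\sqrt n\beta(P_n)$, the pair $(\hat b+\xi,\hat b+\xi')$ converges to a Gaussian pair. Its marginal covariances are $\Sigma+\Omega\succ0$, and its cross-covariance is $\Sigma-\Sigma=0$.

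Weak convergence to an absolutely continuous law on Euclidean space is uniform over convex Borel sets [20]. The events in (13) and their intersections are convex, and remain so after centering. Hence (13) tends to zero. The sequence $P_n$ was arbitrary, so (12) tends to zero uniformly over $\mathcal P$. ∎
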